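\documentclass[a4paper,11pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The Worst-Case Service Rate of Truncated Exponential Backoff with Memoryless Countdown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-domain stochastic network calculus was proposed in part to analyze backoff in multi-access networks. Service curves for backoff stations are commonly computed with all competing stations saturated. This paper shows that saturation is far from the worst case, and finds the exact exponent of the worst case. We consider $N$ stations on a slotted collision channel, with memoryless countdown and no retry limit. Windows grow by a fixed factor $b>1$ from a fixed initial value $W_0\ge b$ up to a cap $N^{\alpha+o(1)}$, where $\alpha>1$ is fixed and $N\to\infty$. In saturation each station is served at rate $\Theta(1/N)$. The best rate that a stochastic service curve can guarantee against all cross traffic, including traffic that reacts to past departures, is $N^{-1-\ln\alpha+o(1)}$. We give a service curve of this rate with an exponential bounding function. We also construct cross traffic of vanishing load that holds a station to this rate. Finally, we show that a slower window growth restores a guaranteed rate of $N^{-1-o(1)}$ under the same cap. No decoupling or mean-field approximation is used.
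\end{abstract}

\section{Introduction}\label{Sec-intro}
Stochastic network calculus derives delay and backlog bounds from separate descriptions of traffic and service \cite{JiangLiu}. Xie and Jiang \cite{XieJiang} introduced a \emph{time-domain} version of the theory, in which a server is described through the cumulative service time of consecutive packets (see also \cite{XieJiangXie}). One of their motivations was contention-based multiple access, where backoff makes service times easier to describe than amounts of service. They left the analysis of such networks open.

The difficulty is that the service of one station depends on the traffic of all the others. Service curves for IEEE 802.11 such as those of \cite{BredelFidler,WangWang} are computed for \emph{saturated} competitors, which always have a packet to send. The standard fixed-point and mean-field analyses make the same assumption \cite{Bianchi,Kumar,Bordenave,ChoJiang}. Using such a curve as a guarantee presumes that saturation is the worst case. This is not evident. A saturated competitor spends most of its time with a large window, whereas a competitor that has been idle starts with the smallest one.

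Rigorous work on backoff has mostly addressed stability and total throughput. It covers finitely many queued stations \cite{Goodman,HLR,AlAmmal}, infinite populations \cite{Aldous,GoldbergLapinskas} and adversarial arrivals \cite{Bender05,Bender16}. Departures from the decoupling approximation are studied in \cite{Barletta,Combes}. To the best of our knowledge, none of this work determines the rate that \emph{truncated} exponential backoff guarantees to an individual station under arbitrary cross traffic.

The objective of this paper is to determine that rate. We use the slotted collision channel with memoryless countdown and no retry limit. There are $N$ stations. Windows start at $W_0\ge b$, grow by the factor $b>1$ and are capped at $N^{\alpha+o(1)}$ with $\alpha>1$. The parameters $b,W_0,\alpha$ are fixed and $N\to\infty$. We prove the following.
\begin{itemize}
\item Under all traffic, each station has a time-domain stochastic service curve with per-packet time $N^{1+\ln\alpha+o(1)}$ and an exponential bounding function (Theorem~\ref{guarantee}).
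\item The exponent $1+\ln\alpha$ cannot be improved. It is attained by cross traffic that reacts only to past departures and whose total load tends to zero (Theorem~\ref{worst}).
\item In saturation the per-packet time is $\Theta(N)$ (Theorem~\ref{saturation}). Saturation therefore overstates the guaranteed rate by the factor $N^{\ln\alpha+o(1)}$.
\item If instead the window after $k$ collisions is $2e^{\ln^2(k+1)}$, up to the same cap, then a per-packet time of $N^{1+o(1)}$ is guaranteed (Theorem~\ref{slow}).
\end{itemize}

The exponent has a short explanation. Over a period of $b^k$ slots, the largest fraction of slots that $N$ stations can keep busy is about $q_k=\min\{1,N^{1/k}/b\}$. Saturated traffic offers the same collision probability at every backoff stage. Traffic that reacts to the departures of one station can offer that station $q_k$ at stage $k$, for all $k$ at once. With $m\approx\alpha\log_bN$ stages, the mean service time is then about $\prod_{k\le m}bq_k\approx N^{1+\ln\alpha}$. The main work is to show that this can be repeated for packet after packet without running out of stations.

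Sec.~\ref{Sec-background} fixes the model and notation. Sec.~\ref{Sec-model} derives a time-domain server model for general backoff rules. Sec.~\ref{Sec-properties} proves the four results above, and Sec.~\ref{Sec-conclusion} concludes.

\section{Notation and Background}\label{Sec-background}

\subsection{Channel Model}
Slot $t$ is the period $[t,t+1)$, for $t=0,1,\dots$. Each of $N$ stations has an unbounded FIFO queue of unit-length packets, initially empty. A \emph{backoff rule} is a bounded sequence of real \emph{windows} $1<W_0\le W_1\le\cdots$. The \emph{stage} of a head-of-line packet, and of its station, is the number of collisions that the packet has suffered. An empty station has stage $0$.

Let $\F_t$ be the history up to and including the arrivals at time $t$. Given $\F_t$, the backlogged stations transmit independently in slot $t$, a station at stage $k$ with probability $1/W_k$. This is \emph{memoryless countdown}. A lone transmission succeeds, and the packet departs at time $t+1$. Otherwise every transmitter moves up one stage. No packet is discarded.

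Traffic is \emph{admissible} if packets arrive at integer times, and the arrivals at time $t$ depend only on the past and on external randomness. One station is \emph{tagged} and receives infinitely many packets. The packets of the other stations are \emph{cross packets}.

\subsection{Time-Domain Service Curve}
Let $a(n)$ and $d(n)$, $n\ge0$, be the arrival and departure times of the tagged packets. The max-plus convolution is $a\bar\otimes\gamma(n)=\max_{0\le i\le n}\{a(i)+\gamma(n-i)\}$. The following model is from \cite{XieJiang}.

\begin{definition}
\textbf{(i.d Stochastic Service Curve).} The tagged station has the inter-departure time (i.d) stochastic service curve $\gamma$ with bounding function $j$ if, for all $n\ge0$ and $x\ge0$,
\[
\Pr\{d(n)-a\bar\otimes\gamma(n)>x\}\le j(x).
\]
\end{definition}

\begin{definition}
\textbf{(Guaranteed Rate).} Call $\sigma\ge1$ a \emph{guaranteed per-packet time} if there is a function $j$, with $j(x)\to0$ as $x\to\infty$, such that under all admissible traffic the tagged station has the i.d curve $\gamma(n)=\sigma(n+1)$ with bounding function $j$. The \emph{guaranteed rate} $\rho^*$ is the supremum of $1/\sigma$ over such $\sigma$.
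\end{definition}

The function $j$ may depend on $N$ and on the backoff rule, and it may decay arbitrarily slowly.

\subsection{Preliminaries}
An \emph{interval} $J$ is a finite set of consecutive slots, and $|J|$ is its length. If $X_t$ counts events in slot $t$, write $X(J)=\sum_{t\in J}X_t$ and $\hat X(J)=\sum_{t\in J}\E[X_t\mid\F_t]$. We use a standard concentration bound.

\begin{lemma}\label{counts}
Suppose that, given $\F_t$, each $X_t$ is a sum of independent Bernoulli variables. Then for every fixed interval $J$ and every $\nu\ge1$,
\begin{equation}\label{eq:counts}
|X(J)-\hat X(J)|\le \hat X(J)/\nu+\nu^3
\end{equation}
holds with probability at least $1-2e^{-\nu^2}$.
\end{lemma}
\begin{proof}
For $|s|\le1$ we have $e^s-1\le s+s^2$. Hence $\exp\{s(X(J)-\hat X(J))-s^2\hat X(J)\}$ has mean at most one. Apply Markov's inequality with $s=\pm1/\nu$.
\end{proof}

\section{Time-Domain Model of a Backoff Station}\label{Sec-model}
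This section bounds the collision probability of a station at each stage, whatever the history, and turns these bounds into a service curve. The results are non-asymptotic.

\subsection{Channel Occupancy}
Call $(\ell,K,c)$ \emph{feasible} if $0\le\ell<K$ are integers, $0<c\le1$, $cW_0\ge1$, and $cW_{k+1}\ge W_k$ for all $k<K$. For such a triple put
\begin{equation}\label{eq:eta}
\eta=\frac1{W_\ell}+\frac{2Nc^{\ell-K}W_\ell}{W_K}.
\end{equation}
Potentials that add up the windows of all stations are classical \cite{Goodman,HLR}. We use instead the largest window in a random sample of the stations, where a station is less likely to be sampled the higher its stage.

\begin{lemma}\label{busy}
\textbf{(Busy-Slot Bound).} Let $(\ell,K,c)$ be feasible, and consider a channel with at most $N$ stations. There is a function $\Phi$ of the stages, with values in $[0,W_K]$, such that under all admissible traffic the conditional probability $B_t$ that some station transmits in slot $t$ satisfies
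\begin{equation}\label{eq:busy}
B_t\le c+\eta+c\,\E[\Phi_{t+1}-\Phi_t\mid\F_t].
\end{equation}
\end{lemma}
\begin{proof}
Put $\theta_k=1$ for $k\le\ell$, $\theta_k=c^{\ell-k}W_\ell/W_k$ for $\ell\le k\le K$, and $\theta_k=0$ for $k>K$. By feasibility, $\theta$ is non-increasing and
\begin{equation}\label{eq:theta}
\theta_{k+1}W_{k+1}\ge\theta_kW_k/c\qquad(k<K).
\end{equation}
Take auxiliary independent uniform variables $\xi_i$ on $(0,1)$. Station $i$, at stage $k_i$, is \emph{marked} if $\xi_i\le\theta_{k_i}$. Let $M$ be the maximum of $W_0$ and the windows of the marked stations, and let $\Phi$ be the mean of $M$ over $\xi$. Arrivals change no stage, so they do not change $\Phi$. Let $M'$ be the value after the slot, computed with the same $\xi$.

Condition on $\F_t$ and on the set of marked stations. If no backlogged station is marked, then $M'\ge W_0=M$. Otherwise let $i$ be the marked backlogged station of highest stage $k$, with ties broken by index. Then $M=W_k$, and $\xi_i$ is uniform on $(0,\theta_k)$. Let $s$ be the probability that $i$ succeeds. The probability that some other station transmits is $B_t-s$.

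If $i$ is silent, then $M'\ge M$. If it succeeds, then $M'\ge W_0$. If it collides, it stays marked with probability $\theta_{k+1}/\theta_k$. The conditional mean of $M'-M$ is therefore at least
\[
-1+sW_0+(B_t-s)\frac{\theta_{k+1}W_{k+1}}{\theta_kW_k}.
\]
This is always at least $-1$. For $k<K$ it is at least $B_t/c-1$, by (\ref{eq:theta}) and $W_0\ge1/c$.

Let $\beta$ be the probability that no backlogged station is marked. The case $k=K$ has probability at most $N\theta_K$. Hence
\[
\E[\Phi_{t+1}-\Phi_t\mid\F_t]\ge-1+(1-\beta-N\theta_K)B_t/c .
\]
Since $\eta=1/W_\ell+2N\theta_K$, it remains to show that $\beta B_t\le1/W_\ell+N\theta_K$.

If a backlogged station has stage at most $\ell$, then $\beta=0$. Otherwise let $G$ be the sum of $1/W_{k_i}$ over the backlogged stations with $k_i\le K$. These stations have $\theta_{k_i}\ge W_\ell/W_{k_i}$, so $\beta\le e^{-W_\ell G}$. Also $B_t\le G+N/W_K\le G+N\theta_K$. The claim follows from $Ge^{-W_\ell G}\le1/W_\ell$.
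\end{proof}

\subsection{Collision Probability}
While the tagged station is silent, the other stations evolve as a channel of their own. This allows us to apply Lemma~\ref{busy} to them.

\begin{lemma}\label{collision}
Let $(\ell,K,c)$ be feasible. Given any history at which the tagged station is backlogged at stage $k$, its next transmission collides with probability at most $c+\eta+W_K/W_k$.
\end{lemma}
\begin{proof}
Number the slots from the present one. Let $t^*$ be the slot of the next tagged transmission, and put $p=1/W_k$. Let $\Phi_t$ and $B_t$ refer to the other stations, and set $\phi_t=\E[\Phi_t\mid t^*\ge t]$.

Given $t^*\ge t$, the decision of the tagged station in slot $t$ is independent of $\F_t$ and of the other decisions in that slot. So (\ref{eq:busy}) gives
\[
\E[B_t\mid t^*\ge t]\le c+\eta+c(\phi_{t+1}-\phi_t).
\]
The collision probability equals $\sum_{t\ge0}p(1-p)^t\,\E[B_t\mid t^*\ge t]$. The partial sums of $\phi_{t+1}-\phi_t$ are at most $W_K$, and the weights decrease from $p$. Summation by parts bounds their weighted sum by $pW_K$.
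\end{proof}

\subsection{Stochastic Service Curve}
For each stage $k$, let $c_k\le1$ be either $1$ or a bound supplied by Lemma~\ref{collision}. The feasible triple may depend on $k$. Put
\[
\mu_k=\sum_{i\ge k}W_i\prod_{l=k}^{i-1}c_l,\qquad \bar\mu=\sup_k\mu_k .
\]
A packet that reaches stage $i$ stays there for $W_i$ slots on average. So, given any history, the mean remaining service time of a head-of-line packet at stage $k$ is at most $\mu_k$. This holds at every station.

\begin{theorem}\label{curve}
\textbf{(Service Curve).} If $\bar\mu<\infty$, then under all admissible traffic the tagged station has the i.d stochastic service curve
\[
\gamma(n)=3\mu_0(n+1)\quad\text{with}\quad j(x)=\frac{2\bar\mu}{\mu_0}\,e^{-x/(2\bar\mu)} .
\]
\end{theorem}
\begin{proof}
Let $\Delta(n)=d(n)-\max\{a(n),d(n-1)\}$ be the service time of packet $n$, with $d(-1)=0$. We use the moment argument known from Khas'minskii's lemma. A positive integer $\Delta$ satisfies $\Delta^r\le r\sum_{t=0}^{\Delta-1}(\Delta-t)^{r-1}$. By induction on $r$, every remaining service time has conditional $r$th moment at most $r!\,\bar\mu^r$. Given the history at the start of its service, $\Delta(n)$ then has $r$th moment at most $r!\,\bar\mu^{r-1}\mu_0$. With $s=1/(2\bar\mu)$, the conditional mean of $e^{s\Delta(n)}$ is thus at most $1+2s\mu_0\le e^{2s\mu_0}$.

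Since $d(n)=\max_{i\le n}\{a(i)+\sum_{l=i}^n\Delta(l)\}$, we have
\[
d(n)-a\bar\otimes\gamma(n)\le\max_{i\le n}\sum_{l=i}^n(\Delta(l)-3\mu_0).
\]
The right side exceeds $x$ with probability at most $\sum_{v\ge1}e^{-sx-s\mu_0v}\le e^{-sx}/(s\mu_0)$.
\end{proof}

\section{Properties of Truncated Backoff}\label{Sec-properties}
Fix $b>1$, $W_0\ge b$ and $\alpha>1$, and write $\nu=\log_bN$. \emph{Truncated exponential backoff} is the rule
\begin{equation}\label{eq:rule}
W_k=W_0\,b^{\min(k,m)},\qquad m=m(N),\quad m/\nu\to\alpha .
\end{equation}
Its cap is $W_m=N^{\alpha+o(1)}$. Throughout this section $N$ is sufficiently large. The letter $C$ denotes a constant that is independent of $N$ and may change from line to line.

\subsection{Service Guarantees}
\begin{theorem}\label{guarantee}
\textbf{(Service Guarantee).} Under the rule (\ref{eq:rule}) and all admissible traffic, the tagged station has the i.d curve $\sigma(n+1)$ with bounding function $CW_me^{-x/(CW_m)}$, where, with $u=\log_b(Nm)$,
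\[
\sigma=Cm^3(Nm)^{1+\ln(m/u)}=N^{1+\ln\alpha+o(1)} .
\]
\end{theorem}
\begin{proof}
Let $\ell=\lceil\log_bm\rceil$. For $k<u+2\ell$ take $c_k=1$. For $u+2\ell\le k\le m$, apply Lemma~\ref{collision} with $K=k-\ell$ and $c=b^{u/(k-2\ell)-1}$. This triple is feasible because $1/b<c\le1$. Here $c^{\ell-K}W_\ell/W_K=b^{-u}=1/(Nm)$, so $\eta\le3/m$. Also $W_K/W_k\le1/m$. We may therefore take
\begin{equation}\label{eq:ck}
c_k=\min\big\{1,\;b^{u/(k-2\ell)-1}+4/m\big\}.
\end{equation}
For $k>m$ the triple used for $k=m$ gives $c_k=c_m$. Since $c_m\to b^{1/\alpha-1}<1$,
\[
\bar\mu\le\sum_{k<m}W_k+\frac{W_m}{1-c_m}\le CW_m .
\]
Next, $\sum_{i=1}^m\min(1,u/i)\le u(1+\ln(m/u))$. For every $k\le m$ this gives
\[
W_k\prod_{l<k}c_l=W_0\prod_{l<k}bc_l\le W_0\,b^{2\ell+1}(1+4b/m)^m\,b^{u(1+\ln(m/u))}.
\]
The terms of $\mu_0$ beyond $k=m$ decay geometrically with ratio $c_m$. Hence $3\mu_0\le\sigma$, and Theorem~\ref{curve} applies.
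\end{proof}

\subsection{Worst-Case Cross Traffic}
Theorem~\ref{guarantee} assumes the worst collision probability separately at each stage of each packet. We now show that one traffic pattern essentially attains all of these at once.

\begin{theorem}\label{worst}
\textbf{(Worst-Case Rate).} Consider the rule (\ref{eq:rule}). For every $\epsilon>0$ and all large $N$, there is admissible traffic with $a(n)=n$ such that:
\begin{enumerate}
\item the cross arrivals are a deterministic function of the past departures;
\item any $v$ consecutive slots contain at most $2v/\nu^{1/4}+N^{o(1)}$ cross arrivals;
\item almost surely, $\lim_{n\to\infty}d(n)/n\ge N^{1+\ln\alpha-\epsilon}$.
\end{enumerate}
Consequently,
\[
\rho^*=N^{-1-\ln\alpha+o(1)} .
\]
\end{theorem}

The proof takes the rest of this subsection. We merge all stages from $m$ upwards into stage $m$. Since $a(n)=n$, the tagged station is always backlogged. The \emph{age} of a packet is the time since it became head of line. A \emph{service start} is a slot in which the tagged packet has age $0$.

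\medskip
\textbf{Parameters.} Fix $\delta\in(0,1)$ and an integer $R\ge4\alpha/\delta$. For $1\le r\le R$ define $q_r$ by
\[
\log_b(bq_r)=\frac{1-\delta}{\max(1,\alpha r/R)} .
\]
Then $1>q_1\ge\dots\ge q_R>1/b$. Put
\[
h=\lceil\nu^{1/3}\rceil,\quad P=\lceil b^h\rceil,\quad g=\lceil\nu^{1/4}\rceil,\quad k_0=2h,\quad k_r=\lfloor rm/R\rfloor\ (r\ge1),\quad L_r=\lceil W_{k_r}\rceil .
\]
Note that $P=N^{o(1)}$ exceeds every fixed power of $\nu$, and that
\begin{equation}\label{eq:budget}
(bq_r)^{k_r}\le N^{1-\delta+o(1)}\qquad(1\le r\le R).
\end{equation}
Let $q(A)=q_r$ for the least $r\ge1$ with $A\le L_r$, and let $q(A)=q_R$ if there is none. Constants may now depend on $\delta$ and $R$. All $o(1)$ terms are uniform over stages, slots and intervals. We often use $(1+o(1))^m=N^{o(1)}$.

\medskip
\textbf{The traffic.} A \emph{run} lasts $T=P\lceil N^{2\alpha+2}\rceil$ slots and is divided into \emph{frames} of $P$ slots. It begins at a service start, with no cross packet present. If the tagged packet has age $A$ at the start of a frame, the frame has \emph{duty} $q(A)$. Its first $\lceil q(A)P\rceil$ slots are \emph{on} and the rest are \emph{off}.

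A \emph{burst} of $\lceil\sqrt P\rceil$ cross packets arrives in the first slot of each frame. A \emph{single} cross packet arrives in each on-slot whose offset in the frame is a positive multiple of $g$. Each cross packet goes to an empty station of its own. The number of cross arrivals in any $v$ consecutive slots is at most
\begin{equation}\label{eq:bucket}
2v/g+2\sqrt P .
\end{equation}
We first analyze a run with an unlimited supply of stations, and then show that $N-1$ are enough.

\medskip
\textbf{The good event.} The \emph{potential} packets are those that would arrive if every slot were on. They also obey (\ref{eq:bucket}). Give each of them an independent sequence of geometric countdowns. These define its \emph{virtual stage} at every age, namely the stage it would have if all its transmissions collided. A cross packet that is present is at its virtual stage.

Call a run \emph{good} if the following hold throughout it.
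\begin{itemize}
\item[(G1)] Inequality (\ref{eq:counts}) holds for every interval and every stage, both for the transmissions and for the successes at that stage. It holds for the tagged station, for each cross packet, and for all cross packets together.
\item[(G2)] If $k<m$ and $W_k\ge P^{3/4}$, then in each slot at most $CW_k/g$ potential packets of non-negative age have virtual stage at most $k$.
\item[(G3)] Consider a burst, or the potential single packets of an interval, with at least $P^{1/8}$ members. If their ages in some slot lie in $[0,v]$, with $v\ge W_0$ an integer, then at least a third of them have virtual window at most $2bv$ in that slot.
\item[(G4)] The tagged station is never below stage $k_0$ for $Q$ consecutive slots, where $Q=P(\lceil\nu^2W_{2k_0}^{2k_0}\rceil+2)=N^{o(1)}$.
\end{itemize}

\begin{lemma}\label{good}
A run is good with probability at least $1-N^Ce^{-\nu^2}$.
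\end{lemma}
\begin{proof}
We may take $v\le T$ in (G3). Then there are at most $N^C$ conditions, and it suffices that each fails with probability at most $2e^{-\nu^2}$. For (G1) this is Lemma~\ref{counts}.

For (G2), the time needed to pass virtual stage $k$ has mean $\sum_{i\le k}W_i\le CW_k$. By (\ref{eq:bucket}), the count has mean at most $CW_k/g+2\sqrt P\le CW_k/g$. It is a sum of independent indicators, so Chernoff's bound applies.

For (G3), the mean of a virtual window grows by at most $b-1$ per slot, so it is at most $bv$. By Markov's inequality each packet qualifies with probability at least $1/2$. Chernoff's bound applies again.

For (G4), suppose that a frame starts with the tagged station below stage $k_0$. With conditional probability at least $W_{2k_0}^{-2k_0}$, this station and a fixed packet of the burst both transmit in each of the first $k_0$ slots. The station then reaches stage $k_0$ within the frame. Any $Q$ consecutive slots contain at least $\nu^2W_{2k_0}^{2k_0}$ whole frames.
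\end{proof}

Lemmas~\ref{on}--\ref{population} are deterministic statements about a good run. By (G1), a stay at a stage $i<m$ lasts at most $2\nu^3W_i+1$ slots. Hence, for tagged and cross packets alike and for $k<m$,
\begin{equation}\label{eq:age}
\text{a packet at stage $k$ has age less than }\nu^4W_k .
\end{equation}
Let $G_t$ be the sum of the transmission probabilities of the cross packets in slot $t$. Let $I_t$ be the conditional probability that no station transmits.

The first lemma shows that the on-slots are jammed. It uses Aldous's observation \cite{Aldous} that a thin stream of colliding packets builds up logarithmically growing contention. For the effect of bursts on exponential backoff, see also \cite{Bender05,Bender16}.

\begin{lemma}\label{on}
In every on-slot, $G_t\ge\nu^{1/13}$.
\end{lemma}
\begin{proof}
Fix a frame and use induction on the offset. If the offset is at most $P^{3/8}$, then at most $P^{3/8}$ packets of the burst have left. Applying (G3) to the burst gives $G_t\ge P^{1/8}/C$.

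Now let the offset exceed $P^{3/8}$. In each earlier slot $t'$ of the frame, a cross packet succeeds with probability at most $G_{t'}e^{1-G_{t'}}\le1/\nu$, by the induction hypothesis. Let $v$ be a power of two in $[P^{1/4},P^{3/8}]$. At least $v/(3g)$ single packets arrived between $v/2$ and $v-1$ slots ago, all in this frame. By (G3), at least $v/(9g)$ of them have virtual window at most $2bv$. By (G1), at most $2v/\nu+C\nu^4=o(v/g)$ of them have left. So they contribute at least $1/(20bg)$ to $G_t$.

These groups of packets are disjoint, and there are at least $h/C$ of them. Thus $G_t\ge h/(Cg)\ge\nu^{1/13}$.
\end{proof}

Next we show that service starts are sparse on every time scale. Put $\bar q_i=q_r$ for $k_{r-1}\le i<k_r$, and let $\pi(k,K)=\prod_{i=k}^{K-1}\bar q_i$.

\begin{lemma}\label{sparse}
Let $0\le r<R$ and $k_r\le K\le m$. The service starts in any interval $J$ with $|J|\le2W_K$ can be covered by $N^{o(1)}/\pi(k_r,K)$ intervals of length $L_r$.
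\end{lemma}
\begin{proof}
Let $U_k$ and $S_k$ count the tagged transmissions and successes at stage $k$ in $J$. Let $k_0\le k<m$. The slots of $J$ spent at stage $k$ form at most $U_k+1$ intervals. By (\ref{eq:age}), every frame inside one of them has duty at least $q'_k=q(\nu^4W_k)$. By Lemma~\ref{on}, a tagged transmission in an on-slot succeeds with probability $o(1)$. Therefore
\[
\hat S_k\le(1-q'_k+o(1))\hat U_k+2P(U_k+1)/W_k,
\]
where $P/W_k=o(1)$. Every collision at stage $k$ in $J$, except possibly the last, is followed by a transmission at stage $k+1$ in $J$. With (G1) this gives
\[
U_{k+1}\ge U_k-S_k-1\ge(q'_k-o(1))U_k-C\nu^3 .
\]
Since $\hat U_K\le2$, (G1) also gives $U_K\le C\nu^3$. Moreover, $q'_k\ge\bar q_k$ for all but $O(\log\nu)$ values of $k$, and $q'_k>1/b$ always. Iterating downwards from $K$ yields
\begin{equation}\label{eq:Uk}
U_k+1\le N^{o(1)}/\pi(k,K)\qquad(k_0\le k\le K).
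\end{equation}

Every service start is a slot in which the tagged station is below stage $k_r$. Such slots form at most $U_{k_r}+1$ intervals in $J$. By (G4) and (\ref{eq:age}), their total length is at most
\[
Q(U_{k_0}+1)+\sum_{k_0\le k<k_r}\nu^4W_k(U_k+1)\le N^{o(1)}L_r/\pi(k_r,K).
\]
The last step uses (\ref{eq:Uk}) and $W_k/\pi(k,k_r)\le W_{k_r}$, which holds because $b\bar q_i\ge1$. The bounds on the number and the total length of these intervals give the claim.
\end{proof}

Lemma~\ref{sparse} already bounds the throughput of the tagged station. It remains to bound the number of cross packets present. Let $F_k(J)$ be the number of cross packets that are at stage $k$ in some slot of $J$. Let $J^K$ be $J$ extended backwards by $\lfloor\nu^5W_K\rfloor$ slots, but not beyond the start of the run. Call an interval \emph{$(c,D)$-open} if each of its subintervals $J'$ satisfies
\[
\sum_{t\in J'}I_t\ge(1-c)|J'|-D .
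\]

\begin{lemma}\label{thinning}
Let $k\le K\le m$, $k\le k'\le m$ and $1/b\le c\le1$. Suppose that $J^K$ is $(c,D)$-open with $D\le W_{k'}/\nu$. If $K=m$, suppose also that (\ref{eq:age}) holds for cross packets at stage $m$ during $J$. Then
\begin{equation}\label{eq:thin}
F_K(J)\le C\,c^{\max(K-k',0)}F_k(J^K)+C\nu^4 .
\end{equation}
In particular, if $D=2P$, $K\ge h$ and $|J|\le2W_K$, then
\begin{equation}\label{eq:thin0}
F_K(J)\le\nu^Cc^{K-h}W_K .
\end{equation}
\end{lemma}
\begin{proof}
Put $J_K=J$, and let $J_i$ be $J_{i+1}$ extended backwards by $\lceil\nu^4W_{i+1}\rceil$ slots within the run. All these intervals lie in $J^K$. By (\ref{eq:age}), a packet counted by $F_{i+1}(J_{i+1})$ collided at stage $i$ during $J_i$. Let $U$ and $S$ count the cross transmissions and successes at stage $i$ in $J_i$, and put $F=F_i(J_i)$. Since $i<m$,
\[
F_{i+1}(J_{i+1})\le U-S\le U\le F .
\]
A packet at stage $i$ succeeds in slot $t$ with probability at least $I_t/W_i$, and its stay at that stage is an interval. Summing the openness condition over the packets gives $\hat S\ge(1-c)\hat U-DF/W_i$. For $i\ge k'$, (G1) now yields
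\[
U-S\le(c+C/\nu)F+C\nu^3 .
\]
Iterating over at most $m=O(\nu)$ stages proves (\ref{eq:thin}).

For (\ref{eq:thin0}), take $k=0$ and $k'=h+O(\log\nu)$. By (\ref{eq:bucket}) and (\ref{eq:age}), $F_0(J^K)\le C\nu^5W_K$. The additive term is absorbed because $c^{K-h}W_K\ge1$.
\end{proof}

The next lemma shows that the cross packets left over from the on-slots do not jam the off-slots.

\begin{lemma}\label{off}
In every frame, $G_t\le\nu^{-1/9}$ in all but at most $P/\nu$ of the off-slots. Also, (\ref{eq:age}) holds for cross packets at stage $m$.
\end{lemma}
\begin{proof}
Use induction on the frames. Define $c_*\in(1/b,1)$ by $1-c_*=\frac12(1-1/W_0)(1-q_1)$. Since $I_t\ge(1-1/W_0)(1-G_t)$, each earlier frame has $\sum_tI_t\ge(1-c_*)P$. So the run up to the end of the current frame is $(c_*,2P)$-open.

Apply (G1) to the successes of one packet. In this part of the run, its stay at stage $m$ lasts at most $C\nu^3W_m$ slots. This gives (\ref{eq:age}) for $k=m$.

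Let $w=\lceil\nu^{1/8}\rceil$, and let $t$ be an off-slot of the current frame. We split $G_t$ by stage.
\begin{itemize}
\item The stages $K>h+w$ contribute at most $\nu^C\sum_{K>h+w}c_*^{K-h}\le1/\nu$, by (\ref{eq:thin0}) with $J=\{t\}$.
\item The stages with $|K-h|\le w$ contribute $O(w/g)=O(\nu^{-1/8})$, by (G2).
\item A packet at a stage below $h-w$ has age less than $\nu^4W_{h-w}\le P/\nu$. No such cross packet is present after the first $P/\nu$ off-slots.
\end{itemize}
This completes the induction.
\end{proof}

Each service start raises the duty for a while, which pushes extra cross packets to high stages. The key point is that two effects cancel. Between stages $k_r$ and $k_{r+1}$, these packets are thinned by about the same factor that bounds the number of clusters of service starts in Lemma~\ref{sparse}.

\begin{lemma}\label{population}
In every slot, at most $N^{1-\delta/4+o(1)}$ cross packets are present.
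\end{lemma}
\begin{proof}
Let $A_r$ be the maximum of $F_{k_r}(J)$ over the intervals with $|J|\le L_r$. By (\ref{eq:bucket}) and (\ref{eq:age}), $A_0\le N^{o(1)}$. Fix $r<R$, and write $q=q_{r+1}$, $\kappa=k_{r+1}-k_r$ and $\zeta=\delta/(2R)$.

Call a frame \emph{cool} if the tagged age exceeds $L_r$ in all its slots, and \emph{hot} otherwise. A cool frame has duty at most $q$. By (\ref{eq:age}), the tagged station transmits with probability $o(1)$ in each of its slots. By Lemma~\ref{off}, a cool frame therefore has
\begin{equation}\label{eq:cool}
\sum_tI_t\ge(1-q-o(1))P .
\end{equation}
A hot frame lies within distance $2L_r$ of a service start. Let $k_r\le K\le k_{r+1}$. By Lemma~\ref{sparse}, the hot frames that meet an interval of length at most $2W_K$ are covered by
\begin{equation}\label{eq:hot}
N^{o(1)}q^{-(K-k_r)}\quad\text{intervals of length }L_r .
\end{equation}

First take $K=k_r+\lceil\zeta\nu\rceil$, which is less than $k_{r+1}$ because $\zeta<\alpha/R$. In any interval of length $\lceil W_K\rceil$, the hot frames occupy a fraction at most $N^{o(1)}(bq)^{-\zeta\nu}=o(1)$. By (\ref{eq:cool}), the whole run is $(q+o(1),2W_K)$-open.

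Now let $|J|\le L_{r+1}$ and $J^*=J^{k_{r+1}}$. Apply (\ref{eq:thin}) from stage $k_r$ to stage $k_{r+1}$, with $k'=k_r+\zeta\nu+O(\log\nu)$. Since $q^{-\zeta\nu}\le N^\zeta$,
\begin{equation}\label{eq:step}
F_{k_{r+1}}(J)\le N^{\zeta+o(1)}q^{\kappa}F_{k_r}(J^*)+C\nu^4 .
\end{equation}
Cut $J^*$ into consecutive pieces $Z$ of length $L_r$, the last possibly shorter. There are at most $N^{o(1)}b^\kappa$ pieces, and they are of two kinds.
\begin{itemize}
\item The extension $Z^{k_r}$ meets a hot frame. By (\ref{eq:hot}) with $K=k_{r+1}$, there are at most $N^{o(1)}q^{-\kappa}$ such pieces. Each has $F_{k_r}(Z)\le A_r$.
\item The extension $Z^{k_r}$ meets only cool frames. It is then $(q+o(1),2P)$-open, and (\ref{eq:thin0}) gives $F_{k_r}(Z)\le N^{o(1)}(bq)^{k_r}$.
\end{itemize}
Substituting in (\ref{eq:step}) and using (\ref{eq:budget}), we obtain
\[
A_{r+1}\le N^{\zeta+o(1)}\big(A_r+(bq)^{k_{r+1}}\big)\le N^{\zeta+o(1)}\big(A_r+N^{1-\delta}\big).
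\]
As $R$ is fixed and $R\zeta=\delta/2$, every $A_r$ is at most $N^{1-\delta/2+o(1)}$.

Finally, a packet whose stage lies in $[k_r,k_{r+1}]$ was at stage $k_r$ within the last $\nu^4L_{r+1}$ slots. There are at most $N^{\alpha/R+o(1)}A_r$ such packets, and $\alpha/R\le\delta/4$. By (\ref{eq:bucket}) and (\ref{eq:age}), at most $N^{o(1)}$ packets are below stage $k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{worst}]
In the system with $N$ stations, give each cross packet to the empty untagged station of lowest index, and omit the packet if there is none. By Lemma~\ref{population}, this system coincides with the unlimited one whenever the run of the latter is good.

Apply Lemma~\ref{sparse} with $r=0$ and $K=m$. Since $L_0=N^{o(1)}$, the number of tagged departures in a good run is at most
\[
\frac{T\,N^{o(1)}}{W_m\,\pi(k_0,m)}=T\,N^{-\chi+o(1)},\qquad
\chi=\frac{\alpha}{R}\sum_{r=1}^R\frac{1-\delta}{\max(1,\alpha r/R)} .
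\]
Comparison with $\int_0^\alpha dz/\max(1,z)=1+\ln\alpha$ shows that
\[
(1-\delta)(1+\ln\alpha-\delta/4)\le\chi\le\alpha .
\]

After a run, suspend the cross arrivals until all cross packets have left and a service start occurs. Then begin a new run. Each untagged station holds at most one packet, so the pause has mean length at most $N\bar\mu\le N^{\alpha+1+o(1)}$. The cycles formed by a run and its pause are independent and identically distributed, and each lasts at least $T$ slots. By Lemma~\ref{good}, the mean number of tagged departures in a cycle is at most
\[
TN^{-\chi+o(1)}+TN^Ce^{-\nu^2}+N^{\alpha+1+o(1)}=TN^{-\chi+o(1)} .
\]
The renewal-reward theorem gives $\lim d(n)/n\ge N^{\chi-o(1)}$ almost surely. Choosing $\delta$ small proves 3). Property 1) holds by construction, and 2) follows from (\ref{eq:bucket}), which remains valid across runs.

For $a(n)=n$ and $\gamma(n)=\sigma(n+1)$ with $\sigma\ge1$, we have $a\bar\otimes\gamma(n)=\sigma(n+1)$. If $\sigma<N^{1+\ln\alpha-\epsilon}$, then $d(n)-a\bar\otimes\gamma(n)\to\infty$ almost surely, which forces $j(x)\ge1$ for all $x$. Thus $\rho^*\le N^{-1-\ln\alpha+\epsilon}$. Theorem~\ref{guarantee} gives the matching lower bound.
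\end{proof}

\subsection{Saturated Cross Traffic}
For comparison, we determine the order of the saturation rate in the same model.

\begin{theorem}\label{saturation}
\textbf{(Saturation Rate).} Under the rule (\ref{eq:rule}), if all stations are always backlogged, then each has long-run departure rate $\Theta(1/N)$.
\end{theorem}
\begin{proof}
With the stages from $m$ upwards merged, the stage vector is a finite Markov chain. The zero vector can be reached from every state, so the stationary law is unique and symmetric. Let $s_t$ be the conditional probability of a success in slot $t$, and let $S$ be its stationary mean. Each station has rate $S/N$, so we must bound $S$ below by a positive constant.

Take stationary means in (\ref{eq:busy}), with the triple used for $k=m$ in (\ref{eq:ck}). The idle probability then satisfies $\E I_t\ge\iota$, where $\iota=(1-b^{1/\alpha-1})/2$.

Let $G_t$ now be the sum of all $N$ transmission probabilities. A success has probability $s_t\ge G_tI_t$ and leaves $1/G_{t+1}\le W_0$. A collision has probability at most $\min(1,G_t^2)$ and leaves $1/G_{t+1}\le b/G_t$. The stationary drift of $1/G_t$ is zero, so
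\[
\iota\le\E I_t\le W_0S+(b-1)\,\E\min(G_t,1/G_t).
\]
Put $G^*=2(b-1)/\iota$. If $G_t\le G^*$, then $I_t\ge\exp\{-G^*/(1-1/W_0)\}$, and hence $G_t\le Cs_t$. Otherwise $(b-1)/G_t\le\iota/2$. Therefore $\iota\le CS+\iota/2$.
\end{proof}

\subsection{Slowly Growing Windows}
The loss in Theorem~\ref{worst} can be removed by changing the windows alone. The rule below does not use the value of $N$.

\begin{theorem}\label{slow}
\textbf{(Slow Growth).} Fix $\alpha>1$, and let $W_k=\min\{W_{\max},\,2e^{\ln^2(k+1)}\}$ with any finite cap $W_{\max}\ge N^{\alpha+o(1)}$. Then Theorem~\ref{curve} holds with $\mu_0\le N^{1+o(1)}$ and $\bar\mu\le N^{o(1)}W_{\max}$. In particular, $\rho^*\ge N^{-1-o(1)}$.
\end{theorem}
\begin{proof}
Let $K\ge3$ be the least integer with $2e^{\ln^2(K+1)}\ge NK^4$. Then $\ln K=(1+o(1))\sqrt{\ln N}$, so $K=N^{o(1)}$. Put $K'=3K+2$. The windows up to stage $K'$ are at most $N^{1+o(1)}$, so the cap does not affect them. Also $W_{K'}\ge K^2W_K$.

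For $k<K$ we have $\exp\{\ln2/(K+1)\}\le W_{k+1}/W_k\le3$. Let $\ell$ be the least stage with $W_\ell\ge K^2$. Then $W_\ell\le3K^2$ and $\ell<K$. With $c=e^{-1/(2K)}$, the triple $(\ell,K,c)$ is feasible, and (\ref{eq:eta}) gives $\eta=O(K^{-2})$. By Lemma~\ref{collision}, we may take $c_k=1-1/(3K)$ for all $k\ge K'$. Take $c_k=1$ for $k<K'$.

It follows that $\bar\mu\le(K'+3K)W_{\max}$ and
\[
\mu_0\le\sum_{k\ge0}2\exp\Big\{\ln^2(k+1)-\frac{\max(k-K',0)}{3K}\Big\}.
\]
There are $N^{o(1)}$ terms with $k\le K\ln^3K$, and each is at most $N^{1+o(1)}$. For larger $k$ the exponent is at most $-k/(6K)$, so these terms sum to $O(K)$.
\end{proof}

\subsection{Discussion}
The worst-case exponent depends only on the cap, and not on $b$ or $W_0$. For example, binary exponential backoff with $W_0\ge2$ and a cap of order $N^2$ serves a station at rate $\Theta(1/N)$ in saturation. It guarantees only $N^{-1-\ln2+o(1)}$, where $1+\ln2\approx1.69$. Since $1+\ln\alpha$ is unbounded, no fixed power of $1/N$ is guaranteed uniformly over all caps.

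Theorems~\ref{guarantee} and~\ref{slow} give i.d curves with exponential bounding functions. They can therefore be used as the server model in the delay, backlog and output bounds of \cite{XieJiang}, with no assumption on the traffic of the other stations.

The results have three restrictions. First, the model has memoryless countdown, equal slot lengths and no retry limit, whereas IEEE 802.11 has uniform countdown, carrier sensing and packet discards. Second, Theorems~\ref{guarantee}--\ref{slow} are asymptotic, and we make no claim about the size of the loss at standardized parameter values. Third, the traffic of Theorem~\ref{worst} reacts to departures. Whether arrivals that are independent of the channel can cause a polynomial loss is not settled here.

\section{Conclusion}\label{Sec-conclusion}
We derived a time-domain stochastic service curve for a backoff station with memoryless countdown, valid under all admissible cross traffic. For truncated exponential backoff with fixed $W_0\ge b>1$ and cap $N^{\alpha+o(1)}$, $\alpha>1$, the best guaranteed rate is $N^{-1-\ln\alpha+o(1)}$, while the saturation rate is $\Theta(1/N)$. In this model, a service curve at the saturation rate is therefore not a valid guarantee for large $N$, even against cross traffic of vanishing load. A slower window growth removes the polynomial gap.

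\end{document}
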